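# A SHORT PROOF OF NIKOLOVA'S BOUNDS ON THE MINIMIZERS OF (NONCONVEX) REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova showed that at every local minimizer of a regularized least-squares cost-function, possibly nonsmooth and nonconvex, the norm of the restored data is at most that of the observed data, with strict inequality for almost all data. We obtain both assertions from a single derivative, taken along the segment from the minimizer to the origin. The proof treats smooth and nonsmooth potentials together, needs no rank assumption, and identifies the exceptional data exactly. The original proof of strictness uses a potential with positive derivative. We show that strict monotonicity alone is insufficient, and we characterize the potentials for which strictness holds. Short proofs of the bounds on the residual and on the differences are also given.

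*Key words and phrases.* Regularized least-squares, local minimizers, nonconvex regularization, nonsmooth regularization.

## 1. Introduction

An image or a signal in $\mathbb R^p$ is observed through a matrix $A\in\mathbb R^{q\times p}$, which gives noisy data $y\in\mathbb R^q$. It is estimated by a local or global minimizer $\hat x$ of

$$\mathcal F_y(x)=\|Ax-y\|^2+\beta\Phi(x),\qquad \Phi(x)=\sum_{i=1}^r\varphi(\|G_ix\|). \tag{1}$$

Here $\beta>0$, $\|\cdot\|$ is the Euclidean norm, $\varphi:\mathbb R_+\to\mathbb R$ is the potential, and the $G_i\in\mathbb R^{s\times p}$ are typically differences or discrete gradients. We write $G$ for the matrix obtained by stacking the $G_i$, and $\mathbb 1$ for a vector of ones.

Nikolova [4] assumes H1 below, together with either H2 or H3.

**H1.** $\varphi$ is nondecreasing, $\varphi(0)=0$, and $\varphi>0$ on $(0,\infty)$.

**H2.** $\varphi'(0)=0$, and $\varphi$ is $\mathcal C^1$ except at finitely many corners $t>0$, where $\varphi'(t^-)>\varphi'(t^+)$.

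**H3.** $\varphi'(0)>0$, and $\varphi$ is $\mathcal C^1$.

Her main result is the following.

**Theorem A** ([4, Theorems 2.1 and 2.3]). *Assume H1, and H2 or H3.*

*(i) Suppose either that $\operatorname{rank}A=p$, or that $\varphi$ is strictly increasing and $\ker A\cap\ker G=\{0\}$. Then $\|A\hat x\|\le\|y\|$ for every $y$ and every local minimizer $\hat x$ of $\mathcal F_y$.*

*(ii) Suppose that $\operatorname{rank}A=p\ge2$, $\ker G=\operatorname{span}(\mathbb 1)$ and $\varphi$ is strictly increasing. Then there is a closed null set $N\subset\mathbb R^q$ such that $\|A\hat x\|<\|y\|$ for every $y\notin N$ and every local minimizer $\hat x$ of $\mathcal F_y$.*

In (ii), "strictly increasing" has to be read as $\varphi'(t^-)>0$ for all $t>0$. This is how [4] uses it, since Lemma 2.2(ii) there requires the weights $\varphi'(\|G_i\hat x\|)/\|G_i\hat x\|$ to be positive. With the ordinary meaning of the words, (ii) is false (Remark 3).

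The proof in [4] writes $A\hat x=Cy$ for a matrix $C$ built from these weights. It bounds the spectrum of $C$ using a singular value decomposition and a block inversion. Under H2 it also relies on an earlier theorem, which says that minimizers avoid the corners of $\varphi$. Under H3 it restricts the problem to the subspace defined by the vanishing differences, and assembles $N$ over all such subspaces. We know of no other proof in this generality. Ours uses none of these steps.

We compare $\hat x$ with $(1-\varepsilon)\hat x$ instead. This variation is classical for homogeneous regularizers. It underlies Meyer's identity $2\langle\hat x,y-\hat x\rangle=\beta\Phi(\hat x)$ for total variation denoising [3], and the similar identity for the lasso [5]. A coordinatewise form is the first-order condition of Chen, Xu and Ye [2] for $\sum_n|x[n]|^\alpha$ with $0<\alpha<1$.

Short arguments are also known in convex cases. When $A$ is the identity, (i) follows from the nonexpansiveness of the proximity operator, as in [6, Lemma 1]. For convex one-homogeneous regularizers, Bungert and Burger [1, Theorem 2.3] show that a minimizer with nonzero penalty cannot fit the data exactly when the data term is quadratic. Our observation is that, when the dilation is taken on one side only, monotonicity can replace both convexity and homogeneity, and all of Theorem A follows.

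**Content of the paper.** Subsection 2.1 contains the complete proof of Theorem A. Subsection 2.2 treats potentials whose derivative vanishes, which the proof of (ii) in [4] does not cover. Sections 3 and 4 recover the other theorems of [4], and Section 5 concludes. No cited result is used in the proofs.

## 2. Bounds on the norm of the restored data

### 2.1. Smooth and nonsmooth regularization together

We need only the following assumption, which follows from H1 with either H2 or H3.

**H0.** $\varphi$ is nondecreasing and has a left derivative $\varphi'(t^-)\in[0,\infty]$ at each $t>0$.

For $t\ge0$ set

$$\psi(t)=\lim_{\varepsilon\downarrow0}\frac{\varphi(t)-\varphi((1-\varepsilon)t)}{\varepsilon}\ \ge 0. \tag{2}$$

Thus $\psi(0)=0$, and $\psi(t)=t\varphi'(t^-)$ for $t>0$.

**Theorem 2.1.** *Let $\varphi$ satisfy H0, let $A$, $G$ and $y$ be arbitrary, and let $\hat x$ be a local minimizer of $\mathcal F_y$.*

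*(i) We have $\|A\hat x\|\le\|y\|$. More precisely,*

$$\|A\hat x\|^2+\|y-A\hat x\|^2+\beta\sum_{i=1}^r\psi(\|G_i\hat x\|)\le\|y\|^2. \tag{3}$$

*(ii) If $\varphi'(t^-)>0$ for all $t>0$, then $\|A\hat x\|<\|y\|$ unless $y\in A(\ker G)$.*

This contains Theorem A. Part (i) is immediate. In part (ii) take $N=A(\ker G)=\operatorname{span}(A\mathbb 1)$. This is a line, so it is closed, and it is null because $q\ge p\ge2$.

*Proof of Theorem 2.1.* Since $\hat x$ is a local minimizer,

$$0\le\lim_{\varepsilon\downarrow0}\frac{\mathcal F_y((1-\varepsilon)\hat x)-\mathcal F_y(\hat x)}{\varepsilon}
=2\langle A\hat x,\,y-A\hat x\rangle-\beta\sum_{i=1}^r\psi(\|G_i\hat x\|). \tag{4}$$

Substituting $2\langle A\hat x,y-A\hat x\rangle=\|y\|^2-\|A\hat x\|^2-\|y-A\hat x\|^2$ gives (3).

If $\|A\hat x\|=\|y\|$, then (3) forces $y=A\hat x$ and $\psi(\|G_i\hat x\|)=0$ for all $i$. Under the hypothesis of (ii), $\psi$ vanishes only at $0$. Hence $G\hat x=0$ and $y\in A(\ker G)$. $\square$

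The smoothness of $\varphi$ at zero plays no role, because a vanishing difference stays zero under dilation. The corners play no role because every other $\|G_i\hat x\|$ moves only to the left.

**Remark 1.** The exceptional set in (ii) is the smallest possible. If $y=Ax_0$ with $Gx_0=0$, then $x_0$ minimizes both terms of (1), and $\|Ax_0\|=\|y\|$.

**Remark 2.** H0 also admits $\varphi(t)=t^\alpha$ with $0<\alpha<1$, and the $\ell_0$ potential. Both are listed in [4, Table 1], but neither satisfies H2 or H3.

### 2.2. Potentials whose derivative vanishes

We now determine exactly which potentials give strict inequality outside a closed null set. For $c>0$, call $t\ge0$ a *$c$-flat* point if

$$\varphi(t)-\varphi((1-\varepsilon)t)\le c\,\varepsilon^2\quad\text{for all sufficiently small }\varepsilon>0. \tag{5}$$

Let $Z_c$ be the closure of the set of $c$-flat points. Since $\psi$ vanishes at these points, under H2 or H3 every $Z_c$ is null as soon as $\varphi'>0$ almost everywhere.

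**Proposition 1.** *Let $\varphi$ satisfy H0.*

*(i) Let $\operatorname{rank}A=p$ and $G\ne0$. If $q>p$, or if every $Z_c$ is null, then the conclusion of Theorem A(ii) holds.*

*(ii) If some $Z_c$ has positive measure, then that conclusion fails for $p=q=2$, $A=\mathrm{Id}$, $Gx=x[1]-x[2]$ and a suitable $\beta$.*

**Remark 3.** Case (ii) occurs for strictly increasing potentials. Take a compact nowhere dense set $K\subset[0,1]$ of positive measure, and let

$$\varphi(t)=\int_0^t\operatorname{dist}(u,K)\,du.$$

This function is $\mathcal C^1$ and strictly increasing, and it satisfies H1. It satisfies H2 if $0\in K$, and H3 otherwise. For $t\in K$ we have $\operatorname{dist}(u,K)\le|t-u|$, so (5) holds with $c=1/2$. Thus $K\subset Z_{1/2}$.

*Proof of Proposition 1.* Let $E$ be the set of $y$ for which some local minimizer satisfies $\|A\hat x\|=\|y\|$. The conclusion of Theorem A(ii) says that $\overline E$ is null.

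*Statement (i).* For such $y$ and $\hat x$, (3) gives $y=A\hat x$. So $\overline E$ lies in the range of $A$, which settles the case $q>p$.

Now let $q=p$, and fix $j$ with $G_j\ne0$. Since $y=A\hat x$, local minimality gives

$$\beta\big(\Phi(\hat x)-\Phi((1-\varepsilon)\hat x)\big)\le\varepsilon^2\|y\|^2$$

for small $\varepsilon>0$. Each of the $r$ summands on the left is nonnegative. Hence $\|G_j\hat x\|$ is $c$-flat whenever $\|y\|^2<\beta c$. Within this open ball, $\overline E$ is therefore contained in the closed set $A(S_c)$, where $S_c=\{x:\|G_jx\|\in Z_c\}$.

Every ray from the origin that is not contained in the proper subspace $\ker G_j$ meets $S_c$ in a set of length zero. By polar coordinates $S_c$ is null, and so is $A(S_c)$. Taking $c=1,2,\dots$ shows that $\overline E$ is null.

*Statement (ii).* Choose $a>0$ such that $Z_c\cap(a,\infty)$ has positive measure, and set $\beta=a^2/(2c)$. Suppose that $t=Gy>a$ is $c$-flat. For $x$ near $y$ and $u=|Gx|$,

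$$\beta\big(\varphi(t)-\varphi(u)\big)\le\tfrac12(t-u)^2\le\|x-y\|^2.$$

The first inequality follows from (5) if $u<t$, and from monotonicity otherwise. So $y$ is itself a local minimizer of $\mathcal F_y$, and $y\in E$. Consequently $\overline E$ contains $\{y:Gy\in Z_c\cap(a,\infty)\}$, which has positive measure. $\square$

## 3. Bounds on the residual

Let $\|M\|_1$ and $\|M\|_\infty$ denote the largest absolute column sum and the largest absolute row sum of a matrix $M$. Under H2 or H3, a potential with bounded derivative is Lipschitz with constant $L=\|\varphi'\|_\infty$. The next statement therefore contains [4, Theorem 3.1]. Its proof shortens the directional argument used there under H3.

**Theorem 3.1.** *Let $\varphi$ be $L$-Lipschitz and let $\hat x$ be a local minimizer of $\mathcal F_y$. Then*

$$\|A^T(y-A\hat x)\|_\infty\le\frac\beta2\,L\,\|G\|_1. \tag{6}$$

*If moreover $\operatorname{rank}A=q$, then*

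$$\|y-A\hat x\|_\infty\le\frac\beta2\,L\,\|(AA^T)^{-1}A\|_\infty\,\|G\|_1. \tag{7}$$

*Proof.* Put $w=A^T(y-A\hat x)$, and let $e_n$ be a coordinate vector. Passing from $\hat x$ to $\hat x\pm\varepsilon e_n$ increases $\Phi$ by at most $\varepsilon L\sum_i\|G_ie_n\|\le\varepsilon L\|G\|_1$. Hence, for small $\varepsilon>0$,

$$0\le\mp2\varepsilon\,w[n]+\varepsilon^2\|Ae_n\|^2+\varepsilon\beta L\|G\|_1.$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives (6). If $\operatorname{rank}A=q$, then $y-A\hat x=(AA^T)^{-1}Aw$, which gives (7). $\square$

**Remark 4.** For $v\in\ker G$, the function $\Phi$ is constant on $\hat x+\mathbb Rv$, so $\langle y-A\hat x,Av\rangle=0$ for any potential. In particular, if $G\mathbb 1=0$ and $A\mathbb 1$ is a nonzero constant vector, then $A\hat x$ and $y$ have the same mean. This is [4, Proposition 2], with essentially the same argument.

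## 4. Bounds on the differences

Theorems 4.1 and 4.2 of [4] follow from the next statement, with $\mathcal K=\mathbb R^p$ and $\mathcal K=\{v:G_iv=0\text{ whenever }G_i\hat x=0\}$ respectively. Their linear independence assumption in part (ii) is not needed.

**Theorem 4.1.** *Let $\varphi$ satisfy H0, let $\operatorname{rank}A=p$, and let $\hat x$ be a local minimizer of $\mathcal F_y$. Let $\hat z$ minimize $\|Ax-y\|$ over a subspace $\mathcal K$ that contains $\hat x$.*

*(i) There is a linear operator $H_y$ of spectral radius at most $1$ such that $G\hat x=H_yG\hat z$.*

*(ii) If $\varphi'(t^-)>0$ for all $t>0$, then $H_y$ can be chosen with spectral radius less than $1$.*

*(iii) If $A^TA=\mathrm{Id}$, then $\|G\hat x\|\le\|G\|_2\|A^Ty\|$, where $\|G\|_2$ is the spectral norm.*

As in [4], the operator depends on $\hat x$. The statements there assert only its existence, and our choice differs from the one constructed in their proofs.

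*Proof. Statements (i) and (ii).* If $G\hat x=0$, take $H_y=0$. If $G\hat x$ and $G\hat z$ are linearly independent, let $H_y$ send $G\hat z$ to $G\hat x$, and let it vanish on $G\hat x$ and on a complement of their span. Then $H_y^2=0$.

In the remaining case, $G\hat x\ne0$ and $G\hat z=\mu G\hat x$ for a real $\mu$. If $\mu>1$, take $H_y=\mu^{-1}\mathrm{Id}$. If $\mu\le1$, the step from $\hat x$ to $\hat x+\varepsilon(\hat z-\hat x)$ multiplies $G\hat x$ by $1-\varepsilon(1-\mu)$, so for small $\varepsilon>0$ it does not increase $\Phi$. By strict convexity it decreases the data term unless $\hat z=\hat x$. Hence $\hat z=\hat x$, and $H_y=\mathrm{Id}$ proves (i).

When $\hat z=\hat x$ we have $\langle A\hat x,y-A\hat x\rangle=0$. Under the hypothesis of (ii), (4) then forces $G\hat x=0$, so the subcase $\mu\le1$ cannot occur.

*Statement (iii).* By (4), $\|\hat x\|^2=\|A\hat x\|^2\le\langle\hat x,A^Ty\rangle$. Thus $\|\hat x\|\le\|A^Ty\|$, and the claim follows. $\square$

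## 5. Conclusion

The bound on the restored data and its equality case both come from the fact that a local minimizer cannot be improved by shrinking it towards the origin. Inequality (3) makes this quantitative for arbitrary $A$ and $G$. For potentials with positive derivative, equality of the norms is possible exactly for data in $A(\ker G)$.
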